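# Polynomial-Time Reconstruction of Hidden Graphs with Small Separators at the Information Limit, with Applications to Nearest Neighbor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A graph of bounded degree is hidden in a complete graph whose pairs carry independent weights, with one law on the hidden edges and another elsewhere. This article shows that if the hidden graph has small separators, then polynomial time suffices to recover as many edges as any estimator can, to first order in the signal strength. The method first forms a graph containing many spurious edges and then eliminates them by a separation test. In particular, it attains the almost exact recovery threshold of hidden $2k$-nearest neighbor graphs for every fixed $k$, which answers a question of Ding, Wu, Xu and Yang. For growing $k$, and for graphs of logarithmic girth, low-degree polynomials are shown to fail well above the statistical threshold.

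## I. INTRODUCTION

Many learning tasks ask for a sparse network that explains a table of noisy pairwise scores. Examples include particle tracking [1], genome scaffolding [2] and the discovery of strong ties in social networks [3], [4]. False pairs greatly outnumber true ones, so many of them score as well as a true edge does. They can be rejected only by using the structure of the network, and the resulting likelihood maximization is usually NP-hard.

This article asks whether that hardness has a statistical price. The question was posed by Ding, Wu, Xu and Yang [4] for a ring in which each node is joined to its $2k$ nearest neighbors. Under regularity assumptions, they showed that almost all edges can be recovered once the Kullback–Leibler divergence between the two weight laws exceeds $(\log n)/k$, and not below that level. For $k\ge2$ they left open whether polynomial time suffices. Judging each pair by its own weight needs $k$ times as much signal.

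Efficient methods that reach statistical thresholds are known for particular structures, such as Hamiltonian cycles [2] and matchings [5]. An efficient method for exact recovery in a Bernoulli small-world model is given in [4]. Statistical limits for general hidden graphs are studied in [6], [7], [8]. Algorithms and low-degree barriers for general planted subgraphs appear in [9], and a low-degree barrier for dense cycles with independent latent positions in [10]. We know of no earlier efficient method that reaches the statistical limit for all hidden graphs of bounded degree and bounded treewidth.

Spurious edges also arise in the work of Talukdar, Deka, Materassi and Salapaka [11]. For a bi-directed tree, Wiener filtering returns the square of the tree. They remove the spurious edges without further estimation, by examining how this larger graph can be separated. Our method has a similar outline, with a different test. In [11], an interior true edge is recognized because its ends separate the graph. Here, a spurious edge between distant nodes is recognized because every small set containing it can be separated cheaply.

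The main contribution is that this test is statistically optimal for all bounded-degree graphs with small separators. These include planar graphs, graphs of bounded treewidth, lattices and the tree squares of [11]. The test is not told the shape of the hidden graph, yet it matches estimators that know the shape and have unlimited time.

Section II collects graph-theoretic notions and Section III gives the model. Section IV describes the first stage of the method. Section V gives the separation test and proves it optimal. Section VI derives explicit thresholds, Section VII treats graphs without small separators, and Section VIII concludes.

## II. PRELIMINARIES

Each edge $e$ has a capacity $c_e\ge0$, equal to 1 unless specified otherwise. We write $c(F)$ for the total capacity of an edge set $F$.

*Definition 1 (Strong Set [12]):* Let $\lambda>0$. A graph is $\lambda$-strong if, for every partition of its nodes into $j$ parts, the edges between parts have capacity at least $\lambda(j-1)$. A node set is $\lambda$-strong if it induces a $\lambda$-strong graph. Maximal $\lambda$-strong sets are called $\lambda$-components.

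*Definition 2 (Quotient):* A quotient of a graph $A$ is obtained by identifying nodes, discarding loops and adding the capacities of parallel edges. The quotient that identifies the nodes of $U$ is denoted by $A/U$.

The following facts are standard.

*Theorem 2.1:*

1) Quotients of $\lambda$-strong graphs are $\lambda$-strong. If $U$ and $A/U$ are $\lambda$-strong, so is $A$.
2) A graph on $v\ge2$ nodes with capacity at least $\lambda(v-1)$ has a $\lambda$-strong set of at least two nodes.
3) The $\lambda$-components partition the nodes. Every set $F$ of edges between components satisfies $c(F)\le\lambda\rho(F)$, where $\rho(F)$ is the number of edges in a spanning forest of $F$ after each component is contracted.

*Proof:* 1) A partition of a quotient lifts to the original graph with the same crossing capacity. Next, take a partition of $A$ into $j$ parts, of which $i$ meet $U$. Edges inside $U$ contribute at least $\lambda(i-1)$. Merging those $i$ parts gives a partition of $A/U$, which contributes a further $\lambda(j-i)$.

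2) Take a minimal $U$ with $|U|\ge2$ and capacity at least $\lambda(|U|-1)$. In a partition of $U$ into $j\ge2$ parts, each part $U_i$ has capacity at most $\lambda(|U_i|-1)$. Subtraction leaves at least $\lambda(j-1)$.

3) By 1), intersecting strong sets have a strong union, and the quotient by the components has no strong set of two or more nodes. Apply 2) to each connected piece of $F$ in that quotient. ∎

*Definition 3 (Separable Sequence):* Graphs $H_n$ on $n$ nodes are separable if, for every $\varepsilon>0$, there is $K$ such that for all large $n$, deleting at most $\varepsilon n$ edges leaves connected components of at most $K$ nodes. This property is also called hyperfiniteness.

The next result is Frederickson's division [13], applied with the separator theorem of [14].

*Theorem 2.2:* For every $t$ and $\delta>0$ there is $q$ with the following property. The edges of any $K_t$-minor-free graph on $v$ nodes can be partitioned into subgraphs of at most $q$ nodes each, whose node counts sum to at most $(1+\delta)v$.

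Deleting the edges at nodes shared by several subgraphs shows that bounded-degree graphs excluding a fixed minor are separable.

*Definition 4 (Kin Graph and $2k$-NN Graph):* The kin graph of a tree joins nodes at distance at most two [11]. The $2k$-NN graph joins nodes at distance at most $k$ on an $n$-cycle.

## III. HIDDEN WEIGHTED GRAPHS

*Definition 5 (Hidden Weighted Graph):* The template $H=H_n$ has $n$ nodes, $m$ edges, no isolated node and maximum degree at most $\Delta$. The hidden graph is $X=\pi(H)$, where $\pi$ is a uniform permutation. Given $X$, the pairs $e$ receive independent weights $w_e$, with law $P=P_n$ if $e\in X$ and law $Q=Q_n$ otherwise.

The risk of an estimator $\hat X$ is $\mathbb E|\hat X\triangle X|$. Recovery is almost exact if the risk is $o(m)$. Until Section VII, $\Delta$ is fixed, so $m=\Theta(n)$.

Let $L=\log(dP/dQ)\in[-\infty,\infty]$ and $L_e=L(w_e)$. Evaluating $L$ and arithmetic have unit cost. Until Section VII we assume that, for some fixed $\eta\in(0,1)$,

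$$P(L\ge\eta\log n)\to1. \tag{1}$$

An important special case is

$$L/\log n\to\gamma\in(0,\infty)\quad\text{in $P$-probability}, \tag{2}$$

where we take $\eta<\gamma$. For instance, (2) holds for $N(\sqrt{2\gamma\log n},1)$ against $N(0,1)$, and for $\mathrm{Bern}(1-o(1))$ against $\mathrm{Bern}(n^{-\gamma})$. In both cases the Kullback–Leibler divergence is $(\gamma+o(1))\log n$.

## IV. LEARNING A CANDIDATE GRAPH FROM DATA

The first stage discards pairs with little evidence and turns the remaining evidence into capacities.

---

**Algorithm 1** Candidate graph

**Input:** Weights $w_e$ and the constant $\eta$
**Output:** A graph $G$ with capacities

1. For each pair $e$, set $c_e=\min\{L_e/\log n,\,2\}$ if $L_e\ge\eta\log n$, and $c_e=0$ otherwise.
2. Let $G$ consist of the pairs with $c_e>0$.

---

*Remark 1:* By (1), $G$ misses $o(n)$ true edges in expectation. It may have as many as $n^{2-\eta}$ spurious edges in order of magnitude, so almost every edge of $G$ can be spurious.

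*Definition 6 (Weak Edge Count):* Give the edges of $X$ the capacities of Algorithm 1. Then $\beta_n(\lambda)$ is the expected number of edges of $X$ joining different $\lambda$-components of $X$.

The function $\beta_n$ is nondecreasing. We will see that its values on either side of $\lambda=1$ enclose the optimal risk.

## V. RECONSTRUCTION OF HIDDEN GRAPHS WITH SMALL SEPARATORS

We first show that spurious edges rarely lie in small strong sets, and then that separators place the recoverable true edges in such sets.

*Theorem 5.1:* Fix $\mu>1$ and let $K=O((\log n)^{1/3})$. The expected number of $\mu$-strong sets of $G$ with at most $K$ nodes is at most $n^{1+o(1)}$. The expected number of spurious edges inside them is at most $n^{1-\min\{\eta,\mu-1\}+o(1)}$.

*Proof:* Condition on $X$. Consider sets $U$ of at most $K$ nodes such that $X[U]$ has $j$ connected components. List $U$ so that each node either starts a component or neighbors an earlier node. This shows that there are at most $K2^K(K\Delta)^Kn^j=n^{j+o(1)}$ such sets.

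Suppose $j\ge2$ and $U$ is $\mu$-strong in $G$. Partition $U$ into the components of $X[U]$. All crossing edges are spurious, so some set $F$ of false pairs in $U$ satisfies
$$\sum_{e\in F}L_e\ge\mu(j-1)\log n.$$
Since $\mathbb E_Qe^L\le1$, Markov's inequality and a union bound over $F$ give probability at most $2^{K^2}n^{-\mu(j-1)}$. The expected number of strong sets with $j\ge2$ is therefore at most $n^{1-(\mu-1)+o(1)}$.

There are at most $n^{1+o(1)}$ sets with $j=1$, and each false pair in them enters $G$ with probability at most $n^{-\eta}$. Every set has fewer than $K^2$ pairs, and both claims follow. ∎

*Theorem 5.2:* Let $Z$ be a set of edges of a graph $A$, and let $0<\mu<\lambda$. The edges whose ends lie in one $\lambda$-component of $A$, but in different $\mu$-components of $A-Z$, have total capacity at most $\lambda c(Z)/(\lambda-\mu)$.

*Proof:* Let $U$ be a $\lambda$-component and $Z_U$ the part of $Z$ inside it. Suppose $A[U]-Z_U$ has $j$ $\mu$-components, and let $B_U$ be the edges of $A[U]$ between them. Then $B_U$ contains every edge in question that lies in $U$. Definition 1 and Theorem 2.1(3) give
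$$\lambda(j-1)\le c(B_U)\le\mu(j-1)+c(Z_U).$$
Hence $c(B_U)\le\lambda c(Z_U)/(\lambda-\mu)$. Sum over $U$. ∎

These results lead to Algorithm 2, which builds strong sets by merging at most $q$ at a time. For fixed $q$ and $K=O((\log n)^{1/3})$, it runs in time $n^{2q+o(1)}$.

---

**Algorithm 2** Elimination of spurious edges by separation

**Input:** $G$, a level $\mu>1$, and integers $K$ and $q$
**Output:** $\hat X$

1. Let $\mathcal F$ be the family of singletons.
2. Repeat $K$ times: form every union $U$ of at most $q$ current members of $\mathcal F$ with $|U|\le K$. Examine all partitions of $U$, and add $U$ to $\mathcal F$ if it is $\mu$-strong in $G$.
3. If $|\mathcal F|$ ever exceeds $n^2$, stop and return the empty graph.
4. Return the edges of $G$ that lie inside a member of $\mathcal F$.

---

*Theorem 5.3:* Fix $\lambda>1$.

1) If the templates are separable, then for each $\varepsilon>0$ there are constants $\mu,K,q$ for which Algorithm 2 has risk at most $\beta_n(\lambda)+\varepsilon n+o(n)$.
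2) If the templates exclude a fixed minor, there are constants $\mu,q$ for which Algorithm 2 with $K=\lceil(\log n)^{1/3}\rceil$ has risk at most $\beta_n(\lambda)+o(n)$.

*Proof:* Fix $1<\mu<\nu<\lambda$. By Theorem 5.1, the algorithm stops early with probability $o(1)$ and returns $o(n)$ spurious edges in expectation. It remains to count missed edges when it does not stop early. We claim that every $\nu$-strong set $U$ of $X$ with $|U|\le K$ enters $\mathcal F$.

In case 1), take $q=K$. Spurious edges only add capacity, so $U$ enters in the first round.

In case 2), choose $\delta$ with $\mu(1+\delta)<\nu$. Take $q$ from Theorem 2.2, enlarged so that $\mu(1+\delta)v<\nu(v-1)$ for all $v>q$. Suppose $U$ has been partitioned into $v\ge2$ members of $\mathcal F$, each $\mu$-strong in $X$. Initially these are the singletons. The members are connected, so the quotient of $X[U]$ by them is a minor of $H$. This quotient is also $\nu$-strong.

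The quotient has a $\mu$-strong set of between 2 and $q$ nodes. If $v\le q$, take all its nodes. Otherwise its capacity exceeds $\mu(1+\delta)v$, so some subgraph from Theorem 2.2 has capacity greater than $\mu$ times its node count, and Theorem 2.1(2) applies. By Theorem 2.1(1), the corresponding union is $\mu$-strong in $X$, so it belongs to $\mathcal F$ after the next round. Each round thus reduces the number of parts, and the claim follows.

Now use separability to choose a set $Z$ of at most $\varepsilon'n$ edges such that the connected components of $X-Z$ have at most $K$ nodes. In case 1) this choice determines $K$. In case 2) it is possible for every $\varepsilon'>0$ once $n$ is large. By the claim, all $\nu$-components of $X-Z$ enter $\mathcal F$.

A missed edge therefore has capacity zero, or is counted by $\beta_n(\lambda)$, or has positive capacity and is covered by Theorem 5.2. Positive capacities lie in $[\eta,2]$, so the expected number missed is at most
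$$o(n)+\beta_n(\lambda)+\frac{2\lambda\varepsilon'n}{\eta(\lambda-\nu)}.$$
Taking $\varepsilon'$ small proves both statements. ∎

We next show that the remaining edges are out of reach. The proof adapts the planting argument used for hidden subgraphs in [6]. A related decomposition by density describes the optimal error in [7].

*Theorem 5.4:* Fix $\lambda\in(0,1)$. For any templates of maximum degree at most $\Delta$, every estimator has risk at least $\beta_n(\lambda)-o(n)$, even if it knows the template.

*Proof:* Fix $\delta>0$ and $\lambda'\in(\lambda,1)$. Choose $M$ with $4/M<(1-\lambda')\eta\delta$.

*Step 1: Rounding.* Choose finitely many numbers $\eta=t_1<\dots<t_r=1$ with $t_{i+1}\le(\lambda'/\lambda)t_i$. They divide the values of $L/\log n$ into classes: a bottom class below $\eta$, the intervals $[t_i,t_{i+1})$, and a top class $[1,\infty]$. Draw the class of each template edge first, independently of $\pi$, and condition on these classes.

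Give an edge the rounded capacity $a_e=0$, $t_i$ or $1$, respectively, so that $a_e\le c_e$. In this proof, components are the $\lambda$-components of $H$ for the capacities $a_e$. Every top-class edge lies inside a component.

Call an edge exceptional if its class is the bottom one or has $P$-probability below $1/\log n$. The expected number of exceptional edges is $o(n)$. Let $W$ be the set of nonexceptional edges between components. Since $a_e\le c_e$,
$$\mathbb E|W|\ge\beta_n(\lambda)-o(n). \tag{3}$$
For $e\in W$, the law $P$ conditioned on the class of $e$ has a density $\ell_e$ with respect to $Q$, and $\ell_e\le n^{a_e\lambda'/\lambda}\log n$. Theorem 2.1(3) gives, for all $F\subseteq W$,
$$\rho(F)\ge\eta|F|,\qquad\prod_{e\in F}\sup\ell_e\le(\log n)^mn^{\lambda'\rho(F)}. \tag{4}$$

*Step 2: Side information.* Consider the components that have at most $M$ nodes and touch no exceptional edge. Sort them into types by isomorphism of their induced graphs, respecting edge classes. There are boundedly many types. Call such a component movable if its type has at least $n/\log n$ members.

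With probability tending to one, at most $2n/M$ components are not movable. Indeed, at most $n/M$ are large, and the expected number of other immovable ones is $o(n)$. Assume this bound holds.

Identify each movable component with a reference copy of its type. Let $\Gamma$ be the group that permutes movable components of equal type through these identifications and fixes all other nodes. It preserves $H\setminus W$ together with its edge classes.

Write $\pi=\pi_0\sigma$, with $\pi_0$ uniform and $\sigma$ independent and uniform in $\Gamma$. Reveal $\pi_0$ and the classes to the estimator, and relabel so that $\pi_0$ is the identity. Then $X$ is the disjoint union of $H\setminus W$ and $\sigma W$. The weights on $H\setminus W$ are independent of $\sigma$ and of the other weights. Given $\sigma$, the other weights have density
$$\Lambda_\sigma=\prod_{e\in W}\ell_e(w_{\sigma e})$$
with respect to the product of copies of $Q$.

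*Step 3: A counting bound.* For $F\subseteq W$ and uniform $\tau\in\Gamma$, we claim that
$$\Pr(\tau F\subseteq W)\le e^n\left(\frac{\Delta\log n}{n}\right)^{\rho(F)-2n/M}. \tag{5}$$
Root a spanning forest of $F$ on the components, and expose the images of the components with parents before children. At least $\rho(F)-2n/M$ nonroot components are movable. The edge to its parent leaves at most $\Delta$ admissible images for each of them. Its actual image is uniform among the unused components of its type.

Suppose a type has $N$ members and accounts for $j$ of these steps. The numbers of unused members at those steps are distinct positive integers, fixed in advance. Their product is at least $j!\ge N^je^{-N}$. Multiplying over types, with $N\ge n/\log n$, proves (5).

*Step 4: Posterior overlap.* Let $\sigma'$ be a sample from the posterior of $\sigma$, and let $\bar\Lambda$ be the average of $\Lambda_\sigma$ over $\Gamma$. The observations have density $\bar\Lambda$, so $\Pr(\bar\Lambda\le1/n)\le1/n$. The triple $(\sigma,\sigma',w)$ has density $\Lambda_\sigma\Lambda_{\sigma'}/\bar\Lambda$ with respect to independent uniform group elements and $Q$-weights.

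Put $\tau=\sigma'^{-1}\sigma$ and $F=\{e\in W:\tau e\in W\}$. Then $|F|=|\sigma W\cap\sigma'W|$. Integrating pair by pair gives $\mathbb E_Q[\Lambda_\sigma\Lambda_{\sigma'}]\le\prod_{e\in F}\sup\ell_e$. Hence (4) and (5) yield
$$
\begin{aligned}
\Pr(|\sigma W\cap\sigma'W|\ge\delta n)
&\le\frac1n+n\sum_{F\subseteq W,\ |F|\ge\delta n}(\log n)^mn^{\lambda'\rho(F)}\Pr(\tau F\subseteq W)\\
&\le\frac1n+n^{-(1-\lambda')\eta\delta n+2n/M+o(n)},
\end{aligned}
$$
where $\tau$ is uniform on the right. This tends to zero by the choice of $M$.

Let $\psi_e$ be the posterior probability that $e\in\sigma W$. On the pairs outside $H\setminus W$, any estimator makes at least $\sum_e\psi_e(1-\psi_e)$ errors in posterior expectation. Its risk is thus at least
$$\mathbb E|W|-\mathbb E|\sigma W\cap\sigma'W|\ge\beta_n(\lambda)-\delta n-o(n),$$
by (3). Since $\delta$ was arbitrary, the theorem follows. ∎

*Remark 2:* For separable templates and every $\varepsilon\in(0,1)$, no estimator has risk below $\beta_n(1-\varepsilon)-o(n)$, while polynomial time achieves $\beta_n(1+\varepsilon)+\varepsilon n$. This is the meaning of first-order optimality. The exponent of the running time depends on $\varepsilon$.

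## VI. APPLICATIONS TO NEAREST NEIGHBOR AND KIN GRAPHS

*Definition 7 (Limiting Strength):* Use unit capacities. Let $s_*$ be the supremum of those $s$ for which all but $o(n)$ edges of $H_n$ lie inside $s$-components.

Clearly $s_*\ge1$. If the templates are connected, then $s_*\le\liminf m/n$. Indeed, for $s<s_*$ connectivity leaves only $o(n)$ $s$-components, so $m\ge s(n-o(n))$.

*Corollary 6.1:* Assume (2). If $\gamma<1/s_*$, almost exact recovery is impossible. If $\gamma>1/s_*$ and the templates exclude a fixed minor, it is achievable in polynomial time.

*Proof:* Suppose $\gamma s_*>1$. Choose $s'<s<s_*$ and $\gamma'<\min\{\gamma,2\}$ with $\gamma's'>1$. Let $Z$ be the true edges with $c_e<\gamma'$, so that $\mathbb E|Z|=o(n)$. By Theorem 5.2 with unit capacities, all but $o(n)$ edges, in expectation, lie inside $s'$-components of $X-Z$. These sets are $\gamma's'$-strong for the capacities $c_e$. Thus $\beta_n(\gamma's')=o(n)$, and Theorem 5.3 applies.

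Suppose $\gamma s_*<1$. Choose $s>s_*$, $\gamma'>\gamma$ and $\lambda$ with $\gamma's<\lambda<1$. Almost exact recovery would force $\beta_n(\lambda)=o(n)$, by Theorem 5.4. Let $Z$ be the true edges with $c_e>\gamma'$. By Theorem 5.2, all but $o(n)$ edges, in expectation, would lie inside $\gamma's$-components of $X-Z$. These sets are $s$-strong for unit capacities, contradicting $s>s_*$. ∎

*Corollary 6.2:* Let the templates be separable, connected and vertex-transitive of degree $\Delta$. If $P(L\ge\gamma\log n)\to1$ for some $\gamma>2/\Delta$, almost exact recovery is achievable in polynomial time. Under (2) with $\gamma<2/\Delta$, it is impossible.

*Proof:* A connected vertex-transitive graph of degree $\Delta$ is $\Delta$-edge-connected [15]. A partition into $j\ge2$ parts therefore cuts at least $\Delta j/2$ edges. So $H$ is $\Delta/2$-strong and $s_*=\Delta/2$, which gives the second claim.

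For the first, we may assume $\eta\le\gamma\le2$. Choose $1/\gamma<s<\Delta/2$. By separability and Theorem 5.2, there is a fixed $K$ such that fewer than $n/2$ edges lie in no $s$-strong set of at most $K$ nodes. The set of these edges is invariant under automorphisms. If it were nonempty it would cover every node, so it is empty.

For each true edge, fix an $s$-strong set of at most $K$ nodes containing it. With probability $1-o(1)$, all true edges in this set have capacity at least $\gamma$. Algorithm 2 with $\mu=\gamma s$ and $q=K$ then returns the edge unless it stops early. Theorem 5.1 controls early stopping and spurious edges. ∎

*Remark 3:* The $2k$-NN graph is separable, by cutting the ring into arcs, and has $\Delta=2k$. Suppose $L/D_{\rm KL}(P\|Q)\to1$ in $P$-probability. For every fixed $k$, Corollary 6.2 gives almost exact recovery in polynomial time whenever
$$\liminf\frac{kD_{\rm KL}(P\|Q)}{\log n}>1.$$
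This is the threshold of [4]. In the same way, a hidden $d$-dimensional torus has threshold $\gamma=1/d$, attained in polynomial time.

The separating pairs of [11] also give the limiting strength of kin graphs.

*Corollary 6.3:* Assume (2). Let the templates be kin graphs of bounded-degree trees whose non-leaf nodes have degree at least $d\ge2$. If $\gamma>2/(d+2)$, almost exact recovery is achievable in polynomial time. This threshold is sharp when all non-leaf degrees equal $d$.

*Proof:* Root the tree at a leaf and start from the edge at that leaf. Process the non-leaf nodes outward. A node $a$ with parent $b$ adds its $t\ge d-1$ children, which form a clique with $\{a,b\}$. This pair separates them from everything else built so far.

After the earlier graph is contracted, the addition is $K_{t+2}$ with two nodes identified. A partition into $i+1$ parts, where $i\le t$, cuts at least
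$$i(t+1)-\binom i2\ge\frac{i(t+3)}2\ge\frac{i(d+2)}2$$
edges. By Theorem 2.1(1), the kin graph is $(d+2)/2$-strong once its first edge is given capacity $(d+2)/2$. Theorem 5.2, with $Z$ equal to that edge, gives $s_*\ge(d+2)/2$.

If all non-leaf degrees equal $d$, then $m=1+(n-2)(d+2)/2$, so equality holds. The construction also shows that the treewidth is bounded, and Corollary 6.1 applies. ∎

## VII. RESULTS WITHOUT SMALL SEPARATORS

Now let $\Delta$ depend on $n$, and take $P=\mathrm{Bern}(1-p)$ and $Q=\mathrm{Bern}(p)$ with $0<p<1/2$. Write $Y$ for the observed bits and $X_e$ for the indicator of $e\in X$.

We use the cumulant method of Schramm and Wein [16]. A uniform permutation makes even disjoint pairs dependent, a difficulty treated for other models in [17]. We handle it through the following special case of a theorem of Barvinok and Soberón [18], in which all multiplicities equal one.

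*Theorem 7.1 ([18]):* There is an absolute constant $c_0\in(0,1]$ with the following property. If $H$ has maximum degree at most $\Delta$, and $(z_{ij})$ is a symmetric complex matrix with $|z_{ij}-1|\le c_0/\Delta$, then
$$\sum_\pi\prod_{ab\in H}z_{\pi(a)\pi(b)}\ne0.$$

*Theorem 7.2:* There is an absolute constant $C$ with the following property. Let $1\le D\le n/4-1$. Suppose every connected subgraph of $H$ with $v$ nodes and at most $D+1$ edges has at most $s(v-1)$ edges, and
$$\theta:=(2\Delta D)^C(\Delta/n)^{1/s}/p\le1/2.$$
Then all polynomials $f_e$ of degree at most $D$ satisfy
$$\sum_e\mathbb E(f_e(Y)-X_e)^2\ge\Big(1-\frac{\Delta}{n-1}-2\theta\Big)m.$$

For comparison, the zero estimator has error $m$.

*Proof:* By symmetry, consider $e_0=\{1,2\}$, $x=X_{e_0}$ and a multilinear $f$. For a set of pairs $\alpha=\{e_1,\dots,e_d\}$, let $\kappa_\alpha$ be the joint cumulant of $X_{e_0},\dots,X_{e_d}$.

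*Step 1: Reduction to cumulants.* Generate $Y$ by independently overwriting each $X_e$ with 1 with probability $p$, and with 0 with probability $p$. Put $h_e=1/p$ or $-1/p$ in these two cases, and $h_e=0$ otherwise. The products $h^\alpha=\prod_{e\in\alpha}h_e$ are orthogonal, with squared norms $(2/p)^{|\alpha|}$.

Let $g(X)=f(p+(1-2p)X)=\mathbb E[f(Y)\mid X]$. Checking monomials gives
$$\mathbb E[xg]=\sum_{|\alpha|\le D}\kappa_\alpha\mathbb E[\partial_\alpha g],\qquad\mathbb E[\partial_\alpha g]=(1-2p)^{|\alpha|}\mathbb E[fh^\alpha].$$
The first identity is the moment–cumulant recursion. By Cauchy–Schwarz, $(\mathbb E[xf])^2\le S\,\mathbb Ef^2$, and so
$$\mathbb E(f-x)^2\ge\mathbb Ex-S,\qquad S:=\sum_{|\alpha|\le D}\kappa_\alpha^2(2/p)^{|\alpha|}. \tag{6}$$

*Step 2: Each cumulant is small.* Let $F$ consist of at most $D+1$ pairs, span $v$ nodes and have a spanning forest with $r$ edges. It has at most $n^{v-r}\Delta^r$ embeddings in $H$, and none unless $r\ge|F|/s$. Since $v\le2|F|\le n/2$,
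$$\Pr(F\subseteq X)\le4^{|F|}(\Delta/n)^{|F|/s}.$$
Expand $\kappa_\alpha$ in moments over partitions of $\{0,\dots,d\}$. The absolute coefficients sum to at most $(d+1)^{d+1}$, and at least $d$ of the pairs are distinct. Thus
$$|\kappa_\alpha|\le(4(d+1))^{d+1}(\Delta/n)^{d/s}. \tag{7}$$

*Step 3: The cumulants are summable.* By Theorem 7.1,
$$\Psi(t)=\log\mathbb E\exp\Big(\sum_et_eX_e\Big)$$
is analytic for $\|t\|_\infty\le c_0/(2\Delta)$, with $\Psi(0)=0$ and $\operatorname{Re}\Psi\le n$. The Borel–Carathéodory inequality, applied on complex lines, gives $|\Psi|\le2n$ on the polydisc of half that radius. For complex vectors $u^0,\dots,u^d$ with entries of modulus at most one, Cauchy's estimate then gives
$$|\kappa(\langle u^0,X\rangle,\dots,\langle u^d,X\rangle)|\le2n\big(4\Delta(d+1)/c_0\big)^{d+1}. \tag{8}$$

Suppose $e_0,\dots,e_d$ span $v$ nodes. Assign to these nodes $a$ disjoint sets $V_a$ of size $\lfloor n/v\rfloor$, and let $J_a=\{j:a\in e_j\}$. Independently for each $i\in V_a$, choose unit complex numbers $(\xi_{ij})_{j\in J_a}$ uniformly subject to their product being 1. For $e_j=ab$, put $u^j_{ii'}=\xi_{ij}\xi_{i'j}$ when $i\in V_a$ and $i'\in V_b$, and zero elsewhere.

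Expand the cumulant in (8) by multilinearity and average over the phases. A product over a nonempty proper subset of $J_a$ has mean zero. The surviving terms therefore use exactly one node of each $V_a$. There are $\lfloor n/v\rfloor^v$ of them, and each equals $\kappa_\alpha$ by symmetry. Hence
$$|\kappa_\alpha|\le2n\big(4\Delta(d+1)/c_0\big)^{d+1}(2v/n)^v.$$
For given $d$ and $v\le2d+2$, there are at most $n^{v-2}v^{2d}$ choices of $\alpha$. For $1\le d\le D$ and an absolute constant $C'$, it follows that
$$\sum_{|\alpha|=d}|\kappa_\alpha|\le n^{-1}(2\Delta D)^{C'd}. \tag{9}$$

Use (7) for one factor of $\kappa_\alpha^2$ and (9) for the other. For a suitable $C$, this gives $S\le(\mathbb Ex)^2+n^{-1}\sum_{d\ge1}\theta^d$. Since $1/n\le\mathbb Ex\le\Delta/(n-1)$, summing (6) over all pairs proves the theorem. ∎

To exhibit a gap we also need a statistical upper bound, which is a routine first-moment calculation.

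*Theorem 7.3:* Suppose $H$ is $s$-strong, $\Delta=n^{o(1)}$, $p\to0$, and $s\log(1/p)\ge(1+\varepsilon)\log n$ for fixed $\varepsilon>0$. Then maximum likelihood achieves almost exact recovery.

*Proof:* Consider a copy $X'$ of $H$ with $|X'\setminus X|=\ell$. It is at least as likely as $X$ only if $\ell$ or more of the $2\ell$ differing bits are flipped. This has probability at most $(4p)^\ell$.

The spanning graph $X\cap X'$ has at most $1+\ell/s$ connected components, and a bijective embedding of it in $H$ determines $X'$. There are thus at most $\binom m\ell n^{1+\ell/s}\Delta^n$ such copies. For $\ell\ge\delta m$ and large $n$, their total probability is at most
$$n\Delta^n(4epn^{1/s}/\delta)^\ell\le n\Delta^np^{\varepsilon\ell/(2+2\varepsilon)}.$$
As $m\ge s(n-1)$, we have $\ell\log(1/p)\ge\delta(n-1)\log n$. The sum over $\ell\ge\delta m$ therefore tends to zero for every fixed $\delta>0$. ∎

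*Corollary 7.1:* In each case below, almost exact recovery is possible, but polynomials of degree $D$ have squared error at least $(1-o(1))m$.

1) $H$ is connected and vertex-transitive, with fixed degree $\Delta\ge3$ and girth $\Omega(\log n)$, as in [19]. Here $p=n^{-\gamma}$ with $2/\Delta<\gamma<1$, and $D=n^{o(1)}$.
2) $H$ is the $2k$-NN graph, with $k\to\infty$ and $k=o(\log n/\log\log n)$. Here $p=n^{-b/k}$ for any fixed $b>1$, and $D+1\le k^2/(4b^2)$.

*Proof:* Both graphs are $\Delta/2$-strong, as in Corollary 6.2, so Theorem 7.3 applies.

1) A graph of girth $g$ and average degree $\bar d\ge2$ has at least $(\bar d-1)^{\lfloor(g-1)/2\rfloor}$ nodes [20]. A connected subgraph on $v=n^{o(1)}$ nodes that contains a cycle therefore has average degree $2+o(1)$ and $v\to\infty$. Theorem 7.2 applies with $s=1+o(1)$, and $\theta=n^{\gamma-1+o(1)}\to0$.

2) A connected simple graph with $\ell$ edges and $v\ge2$ nodes has $\ell\le(v-1)^2$, so $\ell/(v-1)\le\sqrt\ell$. Theorem 7.2 applies with $s=k/(2b)$, and $\theta=k^{O(1)}n^{-b/k}\to0$. ∎

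*Remark 4:* In case 2), the signal is $b$ times the threshold of [4], and the excluded degree is superlogarithmic when $k\gg\sqrt{\log n}$. Corollary 7.1 is a statement about polynomials. It is evidence of hardness for general polynomial-time algorithms, but does not prove it.

## VIII. CONCLUSIONS

A likelihood threshold followed by a separation test recovers hidden bounded-degree graphs with small separators at the first-order statistical limit. This answers the almost exact recovery question of [4] for every fixed $k$, and also gives efficient sharp thresholds for minor-free graphs, lattices and kin graphs of trees. For growing $k$ and for graphs of logarithmic girth, low-degree estimators provably fall short of the limit. The article does not treat exact recovery or the critical case $\gamma s_*=1$.
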